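# Uniform Stability of Optimism in Combinatorial Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical confidence intervals remain valid on adaptively collected data if the sampling algorithm is *stable*, meaning that its sample counts are asymptotically deterministic. For multi-armed bandits, the upper confidence bound (UCB) algorithm is stable however the gaps scale with the horizon. The known proofs need each arm to have an index of its own, so they do not apply when actions share observations. We prove that CombUCB1 is stable for every combinatorial decision set, uniformly over instances and with no assumption on gaps or ties. We prove the same for optimistic value iteration without truncation, uniformly over episodic Markov decision processes (MDPs) whose nonzero transition probabilities are bounded below. These results give uniformly valid Wald intervals. For paths, matchings and MDPs they also determine the regret up to a factor $1+o(1)$ in every gap regime. In contrast, we show that the customary truncation of values at the horizon destroys stability, even on a fixed MDP with a unique optimal policy.

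## 1 Introduction

Optimism is a standard way to explore in sequential decision problems. The learner adds a bonus to each estimate and acts as if the inflated estimates were correct. The data it collects are often reused for statistical inference. This is delicate, because the sample sizes depend on the observed noise, and sample means can fail to be asymptotically normal (Zhang et al., 2020). Lai and Wei (1982) showed that normality is restored under *stability*: each sample size, divided by a suitable deterministic number, tends to one.

In many applications a single action produces several observations, and different actions share them.

**Routing and assignment:** A router selects a path and observes the delay of each link on it. Afterwards, the operator wants a confidence interval for every link, including those that were rarely used.

**Policy evaluation after learning:** An agent explores an MDP. Its trajectories are later used to estimate the value of a policy that it may never have played.

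For multi-armed bandits, UCB is stable (Kalvit and Zeevi, 2021; Khamaru and Zhang, 2024; Han et al., 2024). These results let the instance change with the horizon $T$, which is essential. A limit theorem for a fixed instance says nothing about gaps of order $\sqrt{\log T/T}$, and an analyst cannot rule such gaps out. The proofs use the fact that UCB equalizes the indices of the arms, so the counts solve a scalar equation. When actions overlap, the natural analogue of that equation gives the wrong counts (Section 5).

In this paper, we settle whether uniform stability survives when actions overlap. It does for CombUCB1, on every decision set, and it does for UCBVI without truncation. In both cases every count follows a noise-free run of the algorithm. For UCBVI with truncation, stability fails.

*Proof technique:* In each round, the algorithm and its noise-free run solve two linear programs (LPs) with the same feasible region. Comparing the two solutions gives one inequality. Because the bonus is convex and counts never decrease, this inequality controls the growth of a divergence between the two count vectors. That divergence is dominated by the largest counts, while the counts may range from $\log T$ to $T$. To reach the small ones, we delete items from the divergence along a ladder of widely separated thresholds.

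## 2 Problem Formulation

There are $d$ *items* with mean rewards $\mu\in\mathbb R^d$. We write $b(x)=x^{-1/2}$, and apply $b$ and products to vectors coordinatewise.

*Semi-bandits:* The nonempty decision sets $\mathcal A_t\subseteq\{0,1\}^d$ are fixed in advance and may vary with $t$. The outcome vectors $Y_t$ are i.i.d. with mean $\mu$, and their coordinates may be dependent. In round $t$ the learner picks $A_t\in\mathcal A_t$ and observes $Y_t(e)$ whenever $A_t(e)=1$. It starts with one observation of each item. Let $N_t(e)$ be the number of observations of $e$ before round $t$. The class $\mathcal B(d,\kappa)$ consists of all such instances with $\mathbb E(Y_t(e)-\mu(e))^4\le\kappa$ for every $e$.

*Episodic MDPs:* The states lie in $H$ layers, and all are reachable from the start state $s_1$. The items are the $d$ state-action pairs. Playing a pair $e$ yields a reward $R\in[0,1]$ with mean $\mu(e)$ and a next state $s'\sim P_e$. Both laws are unknown. A round is an episode. Let $n_t(e)$ be the number of visits before episode $t$, and put $N_t=n_t+1$.

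For a deterministic policy $\pi$, let $q^\pi(e)$ be its probability of visiting $e$. The decision set is $\mathcal A_t=\{q^\pi\}_\pi$, and $A_t=q^{\pi_t}$ for the policy $\pi_t$ played. The class $\mathcal M(d,H,\rho)$ consists of all such MDPs whose nonzero transition probabilities are at least $\rho$.

In both models, every nonzero entry of an action is at least $p$, where $p=1$ for semi-bandits and $p=\rho^H$ for MDPs.

*Fluid run:* An exploration schedule is a deterministic sequence $\beta_t>0$ with $\beta_t^2\ge\log t$. This covers anytime schedules and constant schedules tuned to the horizon. We treat the schedule as part of the instance. The *fluid run* starts from $m_1=(1,\dots,1)$ and follows

$$m_{t+1}=m_t+a_t,\qquad a_t\in\operatorname*{argmax}_{a\in\mathcal A_t}\ \langle\mu+\beta_t\,b(m_t),\,a\rangle, \tag{1}$$

with any deterministic tie-breaking.

*Regular instances:* An instance is *regular* if $\mathcal A_t=\mathcal A$ for all $t$, every item has a positive entry in some action, and $\|\mu\|_\infty\le1$. Every MDP above is regular.

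*Stability and regret:* An algorithm is *stable* if there are deterministic numbers $c_T(e)$ such that $N_T(e)/c_T(e)\to1$ in probability for every $e$. It is *uniformly stable* on a class if the convergence is uniform over the class. For a regular instance, let $\Delta(a)=\max_{a'\in\mathcal A}\langle\mu,a'-a\rangle$. The regret and the fluid regret are

$$\mathcal R_T=\sum_{t<T}\Delta(A_t),\qquad \overline{\mathcal R}_T=\sum_{t<T}\Delta(a_t).$$

## 3 Algorithms and Finite-Time Analysis

### 3.1 CombUCB1 and UCBVI

Hats denote empirical estimates at the start of a round. **CombUCB1** (Kveton et al., 2015) plays

$$A_t\in\operatorname*{argmax}_{a\in\mathcal A_t}\ \langle\hat\mu_t+\beta_t\,b(N_t),\,a\rangle .$$

Its usual schedule is $\beta_t^2=1.5\log t$.

**UCBVI** with Hoeffding bonuses (Azar et al., 2017) computes, by backward induction from terminal value zero,

$$Q_t(e)=\hat\mu_t(e)+\hat P_{t,e}V_t+\frac{\beta_t}{\sqrt{\max\{n_t(e),1\}}},\qquad V_t(s)=\max_aQ_t(s,a), \tag{2}$$

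and plays a greedy policy. For unvisited pairs, $\hat\mu_t(e)=0$ and $\hat P_{t,e}=0$. We call (2) the *untruncated* algorithm. The *truncated* algorithm replaces $Q_t(e)$ by $\min\{H,Q_t(e)\}$ at each step of the induction. Azar et al. also take a minimum with the previous episode's estimate, which we omit.

### 3.2 Stability and Inference Guarantees

Ties may be broken arbitrarily in the first three statements.

**Theorem 1.** *For all $\delta,\gamma\in(0,\frac12]$ there is a number $L_0=L_0(d,\kappa,\delta,\gamma)$ with the following property. For every instance in $\mathcal B(d,\kappa)$, every $T$ and every item $e$, CombUCB1 satisfies*

$$\Pr\big(|N_T(e)-m_T(e)|>\delta\max\{m_T(e),L_0\}\big)\le\gamma. \tag{3}$$

**Theorem 2.** *Untruncated UCBVI satisfies (3) on all of $\mathcal M(d,H,\rho)$, with $L_0=L_0(d,H,\rho,\delta,\gamma)$.*

The threshold $L_0$ does not depend on the means, the gaps, the decision sets, the schedule or the horizon.

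**Corollary 3.** *The following hold as $T\to\infty$, uniformly over the regular instances of either class.*

*(a) For every $e$, $N_T(e)/m_T(e)\to1$ in probability.*

*(b) Fix $\sigma_0>0$. For a semi-bandit item with variance at least $\sigma_0^2$ and sample variance $\hat\sigma^2(e)$,*

$$\sqrt{N_T(e)}\,\big(\hat\mu_T(e)-\mu(e)\big)/\hat\sigma(e)\ \Rightarrow\ \mathcal N(0,1).$$

*In an MDP, let $\pi$ be a deterministic policy, chosen independently of the data, with $\operatorname{Var}_e(R+V^\pi(s'))\ge\sigma_0^2$ at every pair it reaches. Let $\hat V^\pi$ and $\hat q^\pi$ be computed in the empirical MDP, and let $\hat\sigma^2(e)$ be the sample variance of $R+\hat V^\pi(s')$ at $e$. Then*

$$\frac{\hat V^\pi(s_1)-V^\pi(s_1)}{\big(\sum_e\hat q^\pi(e)^2\,\hat\sigma^2(e)/n_T(e)\big)^{1/2}}\ \Rightarrow\ \mathcal N(0,1).$$

*(c) Suppose the convex hull of $\mathcal A$ has the form $\{x\ge0:Bx=w\}$. Then $\Pr(|\mathcal R_T-\overline{\mathcal R}_T|>\delta\,\overline{\mathcal R}_T)\to0$ for every $\delta>0$.*

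The condition in (c) holds for all MDPs, for paths in a directed acyclic graph, and for perfect bipartite matchings.

**Theorem 4.** *There is a fixed MDP with $H=16$, deterministic rewards and a unique optimal policy on which truncated UCBVI, with uniformly random tie-breaking, is not stable. This holds for every constant schedule $\beta=\beta(T)$ with $\beta\to\infty$ and $\beta^2/T\to0$.*

### 3.3 LP Perturbation Analysis

We first put CombUCB1 and untruncated UCBVI in a common form. Let $\mathcal F_t$ be the history up to and including the choice of $A_t$.

**Definition 1:** The *relative error* $\xi_t$ is the following $\mathcal F_t$-measurable vector. For CombUCB1,

$$\xi_t(e)=\sqrt{N_t(e)}\,\big(\hat\mu_t(e)-\mu(e)\big)/\beta_t .$$

For UCBVI, it is defined by

$$Q_t(e)=\mu(e)+\beta_t\big(1+\xi_t(e)\big)b(N_t(e))+P_eV_t .$$

The last display is the Bellman optimality equation for the true transitions and modified rewards. Hence both algorithms satisfy

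$$A_t\in\operatorname*{argmax}_{a\in\mathcal A_t}\ \langle\mu+\beta_t(1+\xi_t)b(N_t),\,a\rangle,\qquad N_{t+1}=N_t+X_t, \tag{4}$$

where $X_t\in\{0,1\}^d$ and $\mathbb E[X_t\mid\mathcal F_t]=A_t$.

Compare $A_t$ with $a_t$ in (4), compare $a_t$ with $A_t$ in (1), and add the two inequalities. The means cancel and $\beta_t$ factors out, leaving

$$\langle A_t-a_t,\,z_t\rangle\le0,\qquad z_t:=b(m_t)-(1+\xi_t)\,b(N_t). \tag{5}$$

This cancellation is why the gaps never enter our bounds.

**Definition 2:** For $x,y\ge1$, let

$$f(x,y)=\tfrac12(x-y)\big(b(y)-b(x)\big)\ge0,\qquad F(x,y)=f(x,y)+b(x)+b(y).$$

**Lemma 1.** *Let $x,y\ge1$, $u,v\in[0,1]$ and $|\xi|\le\varepsilon\le\frac12$. Then*

$$F(x+u,y+v)-F(x,y)\le(u-v)\big(b(y)-(1+\xi)b(x)\big)+2\varepsilon\big(u\,b(x)+v\,b(y)\big).$$

*Proof.* By convexity of $b$,

$$\partial_xf=\tfrac12\big(b(y)-b(x)\big)+\tfrac12b'(x)(y-x)\le b(y)-b(x).$$

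By symmetry, $\partial_yf\le b(x)-b(y)$. Since $b'(y)(x-y)\le b(y)/2$, we also have $\partial_yf\le b(x)/2$. Averaging the last two bounds with weights $1-2\varepsilon$ and $2\varepsilon$ gives

$$\partial_yf\le(1-\varepsilon)b(x)-(1-2\varepsilon)b(y).$$

Integrate along the segment from $(x,y)$ to $(x+u,y+v)$. As $u,v\ge0$ and $b$ is decreasing, $f$ increases by at most

$$u\big(b(y)-b(x+u)\big)+v\big((1-\varepsilon)b(x)-(1-2\varepsilon)b(y+v)\big).$$

As $u,v\le1$, replacing $b(x+u)$ and $b(y+v)$ by $b(x)$ and $b(y)$ costs no more than the decrease in the two extra terms of $F$. So $F$ increases by at most

$$u\big(b(y)-b(x)\big)+v\big((1-\varepsilon)b(x)-(1-2\varepsilon)b(y)\big).$$

Put $z=b(y)-(1+\xi)b(x)$. The first bracket is at most $z+\varepsilon b(x)$, and the second is at most $-z+2\varepsilon b(y)$. ∎

**Lemma 2.** *Let $0<\delta\le\frac12$. If $y\le\Lambda$ and $f(x,y)\le\delta^2\sqrt\Lambda/8$, then $|x-y|\le\delta\Lambda$.*

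*Proof.* We have

$$f(x,y)=\frac{(x-y)^2}{2\sqrt{xy}\,(\sqrt x+\sqrt y)}\ge\frac{(x-y)^2}{4\max\{x,y\}^{3/2}}.$$

At $|x-y|=\delta\Lambda$ the maximum is at most $3\Lambda/2$, so $f>\delta^2\sqrt\Lambda/8$. By its definition, $f$ increases as $x$ moves away from $y$ in either direction. ∎

We will also use the elementary bound

$$u\,b(x)\le\tfrac52\big(\sqrt{x+u}-\sqrt x\big)\qquad(x\ge1,\ 0\le u\le1). \tag{6}$$

### 3.4 Item Selection Bounds

Suppose $\|\xi_t\|_\infty\le\varepsilon$ throughout. Summing Lemma 1 over all items and using (5) and (6), we see that $\sum_iF(N_t(i),m_t(i))$ grows by at most $10\varepsilon d\sqrt T$ in expectation. By Lemma 2, this controls counts of order $T$. To control a count of order $L\ll T$, we need an error that is small compared with $\sqrt L$.

Fix an item $e$, times $1\le t_0\le T$, and numbers $L\ge\max\{m_T(e),t_0\}$, $M\ge2$ and $\delta,\varepsilon\in(0,\frac12]$.

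**Definition 3:** The *thresholds* are $\theta_k=LM^{3^{k-1}}$ for $k=1,\dots,d+1$. They satisfy

$$\theta_k/\sqrt{\theta_{k+1}}\le\sqrt{L/M}. \tag{7}$$

**Definition 4:** The *active sets* start from $I_{t_0-1}=I_{t_0}=\{1,\dots,d\}$. For $t>t_0$, we obtain $I_t$ from $I_{t-1}$ by applying the following rule as long as possible: if the current set has $k$ items and one of them has $m_t(i)>\theta_k$, delete that item. We write $k_t=|I_t|$.

The active sets are deterministic and nested, and they have three properties:

- Every $i\in I_t$ has $m_t(i)\le\theta_{k_t}$.
- Every $i\notin I_t$ was deleted at a time $s\le t$ at which $m_s(i)>\theta_{k_t+1}$.
- The item $e$ is active up to time $T$, because $m_T(e)\le L\le\theta_1$.

**Definition 5:** For $t\ge t_0$, the *potential* is $\Phi_t=\sum_{i\in I_{t-1}}F(N_t(i),m_t(i))$. We let $G$ be the event that $\|\xi_t\|_\infty\le\varepsilon$ for all $t\ge t_0$.

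**Lemma 3.** *Every process of the form (4) satisfies*

$$\Pr\big(G,\ |N_T(e)-m_T(e)|>\delta L\big)\le\frac8{\delta^2}\left(\frac{3dt_0}{\sqrt L}+\frac{12d^3}{p\sqrt M}+16\,\varepsilon\,d\,M^{3^d}\right).$$

*Proof.* Let $h=\delta^2\sqrt L/8$. Let $\tau$ be the first $t\ge t_0$ at which $\Phi_t>h$, or $\|\xi_t\|_\infty>\varepsilon$, or $t=T$. This is a stopping time. Consider a round $t_0\le t<\tau$, and put $k=k_t$.

*Separation of scales.* For $i\in I_t$, Lemma 2 with $\Lambda=\theta_k$ gives $N_t(i)\le3\theta_k/2$. Since $\theta_k\ge2$,

$$N_{t+1}(i)\le2\theta_k\quad\text{and}\quad m_{t+1}(i)\le2\theta_k\qquad(i\in I_t). \tag{8}$$

Now let $i\notin I_t$ have been deleted at time $s\le t$. It contributes to $\Phi_s\le h$, so Lemma 2 with $\Lambda=m_s(i)$ gives $N_s(i)\ge m_s(i)/2$. Counts never decrease, so both $N_t(i)$ and $m_t(i)$ are at least $\theta_{k+1}/2$. Therefore

$$|z_t(i)|\le3/\sqrt{\theta_{k+1}}\qquad(i\notin I_t). \tag{9}$$

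*One round.* Deleting items can only lower the potential. Lemma 1 with $u=X_t(i)$ and $v=a_t(i)$ therefore gives

$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]-\Phi_t\le D_t+2\varepsilon\sum_{i\in I_t}\big(A_t(i)\,b(N_t(i))+a_t(i)\,b(m_t(i))\big), \tag{10}$$

where $D_t=\sum_{i\in I_t}(A_t(i)-a_t(i))\,z_t(i)$. By (5) and (9),

$$D_t\le\sum_{i\notin I_t}|z_t(i)|\le3d/\sqrt{\theta_{k+1}}.$$

Let $W_t=\sum_{i\in I_t}(A_t(i)+a_t(i))$. If $W_t=0$, then $D_t=0$. Otherwise $W_t\ge p$. In both cases,

$$D_t\le\frac{3d\,W_t}{p\sqrt{\theta_{k+1}}}. \tag{11}$$

*Summation.* Since $\{t<\tau\}\in\mathcal F_t$, we may replace $A_t$ by $X_t$ in expected sums over $t<\tau$. By (8), the rounds $t<\tau$ with $k_t=k$ satisfy $\mathbb E\sum W_t\le4d\theta_k$. Then (7) and (11) give

$$\mathbb E\sum_{t_0\le t<\tau}D_t\le\sum_{k=1}^d\frac{12d^2\theta_k}{p\sqrt{\theta_{k+1}}}\le\frac{12d^3\sqrt L}{p\sqrt M}.$$

By (6) and (8), the expected sum of the last term of (10) is at most

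$$2\varepsilon\cdot2d\cdot\tfrac52\sqrt{2\theta_d}\le16\,\varepsilon\,d\,M^{3^d}\sqrt L.$$

Also $\Phi_{t_0}\le3dt_0$, because all counts at time $t_0$ lie in $[1,t_0]$. The sum of these three bounds is a bound on $\mathbb E\Phi_\tau$. By Markov's inequality, $\Pr(\Phi_\tau>h)$ is at most the right-hand side of the lemma.

On $G\cap\{\Phi_\tau\le h\}$ we have $\tau=T$. The item $e$ is still active, so Lemma 2 with $\Lambda=L$ gives $|N_T(e)-m_T(e)|\le\delta L$. ∎

It remains to show that the relative errors become small.

**Lemma 4.** *For all $\varepsilon,\gamma>0$ there is a time $t_0$, depending only on $\varepsilon$, $\gamma$ and the parameters of the class, such that $\Pr(G)\ge1-\gamma$.*

The proof is in Appendix A.

### 3.5 Proof of the Stability Guarantees

**Proof of Theorems 1 and 2:** We choose the constants in the following order, counting the factor $8/\delta^2$ as part of each term of Lemma 3.

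1. Choose $M$ so that the second term is at most $\gamma/4$.
2. Choose $\varepsilon$ so that the third term is at most $\gamma/4$.
3. Choose $t_0$ by Lemma 4 so that $\Pr(G^c)\le\gamma/4$.
4. Choose $L_0\ge t_0/\delta$ so that the first term is at most $\gamma/4$ for all $L\ge L_0$.

For $T\ge t_0$, Lemma 3 with $L=\max\{m_T(e),L_0\}$ gives (3). For $T<t_0$, we always have $|N_T(e)-m_T(e)|\le t_0\le\delta L_0$. ∎

Corollary 3 is proved in Appendix B. The MDP of Theorem 4 is described in Section 5 and analyzed in Appendix C.

## 4 Related Work

Kalvit and Zeevi (2021) proved that two-armed UCB has asymptotically deterministic sampling rates in every gap regime. Khamaru and Zhang (2024) treated many arms. Han et al. (2024) obtained precise regret and quantitative central limit theorems, and their work is the closest to ours. For ordinary bandits their rates are much better than those of Lemma 3, and they allow the number of arms to grow. Fan et al. (2025) studied LinUCB on the unit ball, and Halder et al. (2026) obtained stability through regularization. Instability has been shown for variance-aware UCB in certain regimes (Fan et al., 2024) and for minimax-optimal variants of UCB (Praharaj and Khamaru, 2025). None of these papers covers semi-bandits or MDPs.

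For those two models, the gap-dependent analyses of optimism give bounds on the regret and do not identify the counts (Kveton et al., 2015; Simchowitz and Jamieson, 2019; Dann et al., 2021; Chen et al., 2025).

Our function $f$ is a symmetrized Bregman divergence. Mielke and Theil (2004) used such a quantity, with Gronwall's inequality, to prove uniqueness for rate-independent evolutions. In our setting, convexity of the bonus and monotonicity of the counts remove the Gronwall factor. The step from stability to normality follows Anscombe (1952).

## 5 Examples

*The counts do not solve the static problem.* For ordinary bandits and constant $\beta$, the counts of UCB asymptotically equalize the indices $\mu(e)+\beta/\sqrt{x(e)}$ (Khamaru and Zhang, 2024; Han et al., 2024). Equivalently, they maximize

$$\langle\mu,x\rangle+2\beta\sum_e\sqrt{x(e)}\qquad\text{over }x\in T\operatorname{conv}\mathcal A .$$

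This description fails when actions overlap. Take the actions $\{1\}$, $\{2\}$ and $\{1,2,3\}$, with $\mu=(0,0,-1)$ and $\beta^2=\log T$. The maximizer satisfies

$$\beta/\sqrt{x(3)}+\beta/\sqrt{(T+x(3))/2}=1,$$

so $x(3)\sim\beta^2$. The fluid run, however, plays the large action while $2\beta/\sqrt{m_t(3)}>1$, and never plays it once all counts exceed $4\beta^2$. Thus $m_T(3)=4\beta^2+O(1)$. By Theorem 1, CombUCB1 samples item 3 four times as often as the static problem predicts.

*Truncation creates positive feedback.* The MDP of Theorem 4 has $H=16$. Its start state has actions $0,1,2$, and every other state has one action.

- Action $0$ starts a deterministic chain with reward $7/8$ at each of the 16 steps, for a total of 14. All other rewards are zero.
- Action $i\in\{1,2\}$ leads to a state $v_i$ with probability $1/4$. Otherwise it leads to a uniformly random one of the states $u_{i,1},\dots,u_{i,J}$, where $J=2000$.
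- Two deterministic chains $C_1,C_2$, of 14 states each, occupy layers 3 to 16. The state $v_i$ leads into $C_i$, and each $u_{i,j}$ leads into $C_{3-i}$.

The $u$-states are visited so rarely that their values stay truncated. The index of action 1 then depends on the bonuses in $C_1$ but not on those in $C_2$. Yet most plays of action 1 end in $C_2$. Playing action 1 therefore lowers the index of action 2 faster than its own, and a chance advantage grows.

## 6 Conclusions and Further Work

Optimism with additive count-based bonuses is uniformly stable even when actions share observations, and its counts are given by the fluid run. Truncation breaks the LP structure behind this result and can make the counts random.

Our guarantees are for fixed $d$, and $L_0$ grows very quickly with $d$. For MDPs they also require a lower bound on the nonzero transition probabilities. It would be useful to improve both points and to treat Bernstein bonuses. Theorem 4 rules out stability for the truncated algorithm, but it leaves open whether Wald intervals can be justified there by other means.

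## Appendix A

We prove Lemma 4. Constants here depend only on $\gamma$ and the class.

The successive observations of an item form an i.i.d. sequence, which we extend by independent copies if it is finite. Let $S_n$ be the centered partial sums of an i.i.d. sequence with fourth central moment at most $\kappa$. Then $\mathbb ES_n^4\le3\kappa n^2$, and Doob's inequality gives

$$\Pr\Big(\max_{n\le2^j}|S_n|>x\,2^{j/2}j^{1/3}\Big)\le3\kappa\,x^{-4}j^{-4/3}.$$

Summing over $j\ge1$, with probability at least $1-12\kappa x^{-4}$,

$$|S_n|\le x\sqrt{2n}\,(\log_22n)^{1/3}\qquad\text{for all }n\ge1. \tag{12}$$

*Semi-bandits.* Apply (12) to each item. Since $N_t(e)\le t$ and $\beta_t^2\ge\log t$, with probability at least $1-\gamma$ we have $\|\xi_t\|_\infty\le C(\log t)^{-1/6}$ for all $t\ge2$.

*MDPs.* Apply (12) to the rewards and to the indicator of each next state. We obtain an event $E$ of probability at least $1-\gamma/2$ on which, whenever $n=n_t(e)\ge1$,

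$$|\hat\mu_t(e)-\mu(e)|+\|\hat P_{t,e}-P_e\|_1\le C(\log2n)^{1/3}/\sqrt n. \tag{13}$$

Choose $n_*\ge1$ such that the right-hand side is at most $\rho/2$ for all $n\ge n_*$. Put $\underline n_t=\min_en_t(e)$. We show that $\underline n_t$ grows at least logarithmically.

Let $\lambda=(\rho/2)^H$, $y_j=j\log2$ and $x_j=(\lambda/(4H))^2y_j$. Take $j$ large enough that $x_j\ge n_*$. Call an episode $t\in[2^j,2^{j+1})$ *deficient* if $\underline n_t\le x_j$ and (13) holds at time $t$ for all visited pairs. This event is in $\mathcal F_t$. Note that $\beta_t^2\ge y_j$.

In a deficient episode, take a path of positive probability from $s_1$ to a pair with at most $x_j$ visits, and cut it at the first such pair. Every earlier transition on the path has empirical probability at least $\rho/2$. All terms in (2) are nonnegative, so

$$V_t(s_1)\ge\lambda\beta_t/\sqrt{x_j}=4H\beta_t/\sqrt{y_j}.$$

Suppose every pair that $\pi_t$ reaches had more than $y_j$ visits. Empirical transitions are supported on true ones, so we would get

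$$V_t(s_1)\le H+H\beta_t/\sqrt{y_j}\le2H\beta_t/\sqrt{y_j},$$

a contradiction. Hence a deficient episode visits a pair with at most $y_j$ earlier visits with conditional probability at least $p$.

At most $d(y_j+1)$ episodes can make such a visit. So the expected number of deficient episodes in the block is at most $d(y_j+1)/p$. On $E\cap\{\underline n_{2^{j+1}}\le x_j\}$, all $2^j$ episodes of the block are deficient. By Markov's inequality this event has probability $O(j2^{-j})$, which is summable.

Thus there are constants $c,t_1>0$ such that, with probability at least $1-\gamma$, the event $E$ holds and $\underline n_t\ge\max\{1,c\log t\}$ for all $t\ge t_1$. On this event $\|V_t\|_\infty\le H(1+\beta_t/\sqrt{\underline n_t})$. Definition 1 and (13) then give

$$\|\xi_t\|_\infty\le C'(\log2t)^{1/3}\left(\frac1{\beta_t}+\frac1{\sqrt{\underline n_t}}\right)+\frac1{\underline n_t}=O\big((\log t)^{-1/6}\big).$$

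The last term accounts for the difference between $n_t$ and $N_t$ in the bonus. ∎

## Appendix B

We prove Corollary 3. It suffices to prove each limit along an arbitrary sequence of regular instances with $T\to\infty$.

*Part (a).* By (3), we only need $m_T(e)\to\infty$. Suppose $m_T(e)\le x$, and consider a round $t<T$ with $\beta_t\ge4d\sqrt x/p$. Some action has weight at least $p$ on $e$. Comparing it with $a_t$ in (1) gives

$$\langle a_t,b(m_t)\rangle\ge p/\sqrt x-2d/\beta_t\ge p/(2\sqrt x).$$

So $a_t$ adds at least $p$ to a count that is at most $4d^2x/p^2$. This can happen in at most $4d^3x/p^3$ rounds. Every $t\ge\exp(16d^2x/p^2)$ meets the condition on $\beta_t$. Hence $T$ is bounded in terms of $d$, $p$ and $x$.

*Part (b).* Let $\ell=\lfloor m_T(e)\rfloor$, and let $S_n$ be the centered partial sums for item $e$. By Kolmogorov's inequality,

$$\Pr\Big(\max_{|n-\ell|\le\delta\ell}|S_n-S_\ell|>\eta\sqrt\ell\Big)\le C\delta/\eta^2.$$

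With part (a), this gives $S_{N_T(e)}=S_\ell+o_P(\sqrt\ell)$. Lyapunov's central limit theorem applies to $S_\ell$, since the fourth moment is bounded and the variance is bounded below. The squared deviations have bounded variance, so the same maximal inequality shows that the sample variance is consistent. This proves the first limit.

For MDPs, the observation sequences of different pairs can be taken to be independent. Let $S_n(e)$ be the centered partial sums of $R+V^\pi(s')$ at $e$. Subtracting the true and empirical Bellman equations for $\pi$ gives

$$\hat V^\pi(s_1)-V^\pi(s_1)=\sum_e\hat q^\pi(e)\,\frac{S_{n_T(e)}(e)}{n_T(e)}.$$

If $q^\pi(e)=0$, then $\hat q^\pi(e)=0$. Otherwise $\hat q^\pi(e)/q^\pi(e)\to1$ in probability, because all counts diverge and nonzero transition probabilities are at least $\rho$. With $\ell_e=\lfloor m_T(e)\rfloor$, the term for $e$ therefore equals

$$q^\pi(e)\,S_{\ell_e}(e)/\ell_e+o_P\big(q^\pi(e)/\sqrt{\ell_e}\big).$$

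The leading terms are independent, and each is asymptotically normal after standardization. Their total variance is

$$s^2=\sum_eq^\pi(e)^2\operatorname{Var}_e\big(R+V^\pi(s')\big)/\ell_e .$$

The variance lower bound makes each remainder $o_P(s)$. Finally, $\hat V^\pi-V^\pi\to0$ in probability, so the denominator in the corollary is $s(1+o_P(1))$.

*Part (c).* Let $y$ be an optimal dual solution of $\max\{\langle\mu,x\rangle:x\ge0,\ Bx=w\}$. The reduced costs $g=B^\top y-\mu$ are nonnegative, and $\Delta(a)=\langle g,a\rangle$ for all $a\in\mathcal A$. Hence

$$\mathcal R_T=\sum_eg(e)\sum_{t<T}A_t(e),\qquad\overline{\mathcal R}_T=\sum_eg(e)\big(m_T(e)-1\big).$$

Stop the martingale $\sum_t(X_t(e)-A_t(e))$ when $N_t(e)$ first exceeds $2m_T(e)$. Its variance is at most $\mathbb E\sum A_t(e)=\mathbb E\sum X_t(e)\le2m_T(e)$, where the sums are also stopped. With part (a), this gives

$$\sum_{t<T}A_t(e)=(1+o_P(1))\,\big(m_T(e)-1\big)$$

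for each $e$. The claim follows because $g\ge0$. ∎

## Appendix C

We prove Theorem 4 for the MDP of Section 5. Write $Q(i)$ for the index of action $i$ at the start state, and $n_i$ for its number of plays. Suppose the algorithm is stable. Its law is symmetric in actions 1 and 2, so their final counts have a ratio that tends to one in probability. We derive a contradiction.

*Step 1: the final counts.* We always have $Q(0)\ge14$, and $Q(0)=\min\{16,\,14+16\beta/\sqrt{n_0}\}$ once $n_0\ge1$.

Let $s$ range over the successors of action $i\in\{1,2\}$, with visit counts $n(s)$. The chain that follows $s$ has been visited at least $n(s)$ times. By the Cauchy–Schwarz inequality,

$$Q(i)\le\frac\beta{\sqrt{n_i}}+\frac{15\beta}{n_i}\sum_s\sqrt{n(s)}\le\frac{(1+15\sqrt{J+1})\,\beta}{\sqrt{n_i}}.$$

Action $i$ is played only when $Q(i)\ge14$, so $n_1,n_2=O(\beta^2)$ throughout. Thus action 0 is played $T-O(\beta^2)$ times. At its last play,

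$$Q(1),\,Q(2)\le Q(0)=14+o(1),$$

which forces $n_1,n_2>\beta^2/256$ at that time.

By the law of large numbers, with probability tending to one, every empirical transition frequency of action $i$ is within a factor $1+o(1)$ of the truth whenever $n_i\ge\beta^2/300$. With exact frequencies and $n_1=n_2=x\beta^2$, both indices would equal

$$\varphi(x)=\min\Big\{16,\ y+\tfrac14\min\{16,\,16y\}+\tfrac34\min\big\{16,\,(\sqrt{4J/3}+14)\,y\big\}\Big\},\qquad y=x^{-1/2}.$$

This function is nonincreasing. Near $x^*=25/4$ it equals $12+5x^{-1/2}$, and $\varphi(x^*)=14$.

Let $x$ be the final value of $n_1/\beta^2$. At the last play of action 0, the counts are at most their final values, so $\varphi(x)\le14+o_P(1)$. At the last play of an action in $\{1,2\}$, they are within one of their final values, so $\varphi(x)\ge14-o_P(1)$. Hence both final counts are $(x^*+o_P(1))\beta^2$.

*Step 2: the symmetric point repels.* Let $l_i$ be the number of visits to $v_i$, and put

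$$\zeta=(n_1,l_1,n_2,l_2)/\beta^2,\qquad\zeta^*=x^*\big(1,\tfrac14,1,\tfrac14\big).$$

Say that the run is *near balance* if $\zeta$ lies in a small fixed neighborhood $U$ of $\zeta^*$ and each $u$-state has at most $\beta^2/256$ visits. Near balance, every $u$-state has value 16, and no other value on the branches of actions 1 and 2 is truncated. So, with $j=3-i$,

$$Q(i)=\frac\beta{\sqrt{n_i}}+\frac{l_i}{n_i}\left(\frac\beta{\sqrt{l_i}}+\frac{14\beta}{\sqrt{l_i+n_j-l_j}}\right)+16\left(1-\frac{l_i}{n_i}\right).$$

Thus $Q(1)-Q(2)=\psi(\zeta)$ for a smooth function $\psi$ that does not depend on $\beta$ and has $\psi(\zeta^*)=0$.

A play of action 1 moves $\zeta$ by $O(\beta^{-2})$, with mean $\beta^{-2}(1,\frac14,0,0)$. The derivative of $\psi$ at $\zeta^*$ in the direction $(1,\frac14,0,0)$ is

$$-\tfrac12(x^*)^{-3/2}\left(\tfrac32+\tfrac78-\tfrac{21}8\right)=\tfrac1{125}.$$

So, for small $U$ and large $\beta$, a play of action 1 near balance raises $\psi$ by at least $\beta^{-2}/200$ in conditional mean. By symmetry, a play of action 2 lowers it by at least as much. Action 1 is played only when $\psi\ge0$, and action 2 only when $\psi\le0$. Each such play therefore raises $|\psi|$ by at least $\beta^{-2}/200$ in conditional mean, and changes it by $O(\beta^{-2})$.

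*Step 3: the contradiction.* Fix a small $\eta>0$. Follow the run from the first time that $n_1+n_2\ge(2x^*-\eta)\beta^2$ until it ends or ceases to be near balance.

Counts never decrease. So, by Step 1, with probability tending to one both $n_i/\beta^2$ remain within $2\eta$ of $x^*$ from that time to the end. The transition frequencies are accurate, and $3x^*/(4J)<1/256$. For small $\eta$, with probability tending to one, the run therefore stays near balance to the end and makes at least $\eta\beta^2/2$ further plays of actions 1 and 2.

Over this period, the martingale part of $|\psi(\zeta)|$ has $O(\beta^2)$ increments of size $O(\beta^{-2})$, so it is $o_P(1)$. By Step 2, the final value satisfies

$$|\psi(\zeta)|\ge\eta/400-o_P(1).$$

But Step 1 shows that the final $\zeta$ tends to $\zeta^*$ in probability, and $\psi(\zeta^*)=0$. This contradiction proves the theorem. ∎
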